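\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathsf{B}}

\begin{document}
\title{How Much Path Loss Can a Formation Tolerate, and How Much Does Lifetime Privacy Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines two thresholds on the path-loss exponent $\alpha$ for formations with persistent Gaussian disturbances and only relative measurements. The agents move in $\mathbb{R}^n$, have unconstrained inputs, and have linear dynamics with $m$ integrators and otherwise stable modes.
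The first threshold concerns control. Suppose that the link noise is known only to have zero conditional mean and conditional variance at most $s+zr^\alpha$ at distance $r$. A controller with bounded mean-square formation error exists for every $s$ and $z$ if and only if $\alpha<4m/(2m-1)$. The limit is $4$ for single integrators and $8/3$ for double integrators. It binds centralised nonlinear controllers with memory, and a distributed controller covers the whole range below it, with the optimal tail exponent when $\alpha\ge2$. Exact knowledge of the channel gains removes the limit.
The second threshold concerns an eavesdropper who adaptively places arbitrarily many noisy receivers at bounded density, without being told their channel gains. If $\min\{\alpha-n,n\}>2/(2m-1)$, and the peak transmit power is small enough or the disturbance is large enough, then every controller and every message content is $(\epsilon,\delta)$-differentially private over an infinite horizon, with $\epsilon=O(\ln(2/\delta))$. No decaying gain or injected privacy noise is needed. If the inequality fails, no guarantee of this generality holds at any positive power.
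\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{obile} agents keep formation through radio links that weaken with distance and can be overheard. Channel noise therefore hinders both the agents and anyone listening to them. Differential privacy (DP) \cite{dwork} measures the second effect. In control it is usually obtained by adding designed noise \cite{leny,nozari,hawkins}. The channel's own noise has been used instead in federated learning \cite{liu} and, by Ma, Spurgeon, Li and Chen, in cooperative control \cite{ma1,ma2}.

In \cite{ma2}, the noise variance on a link of length $r$ grows like $r^\alpha$, where measured values of the path-loss exponent $\alpha$ run from about $1.6$ to $6$. That paper treats undisturbed single integrators with $\alpha\le2$. It uses a summable gain to obtain convergence and a bounded privacy budget for the weighting ratios of a linear quadratic regulator (LQR). Two difficulties remain. The range $\alpha>2$, where the noise grows faster than the signal, is left open, with state-dependent gains suggested as a remedy. Also, a summable gain eventually switches the feedback off, so it cannot reject a persistent disturbance.

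The first difficulty extends beyond \cite{ma2}. Consensus theory with state-dependent measurement noise assumes an intensity of at most linear growth \cite{ni,lwz,liwang}, which corresponds to $\alpha\le2$. At linear growth, Ding, Peres, Ranade and Zhai \cite{dprz} showed that sufficiently unstable plants defeat every controller. Critical growth exponents are known for the nonlinearity in adaptive control \cite{guo}, but none appears to be known for superlinear measurement noise acting on integrator agents.

The question studied here is thus: \textit{when the feedback must stay on for ever, which path-loss exponents allow a formation to be kept, and which make the inherent noise sufficient for privacy?} Three results are obtained.

\begin{enumerate}
\item \textbf{The critical exponent for control.}
Suppose that the agents contain $m$ integrators and that only the conditional mean and a variance bound of the link noise are known, which is all that the convergence analysis of \cite{ma2} needs. The formation can then be held at every noise level if and only if $\alpha<\alpha_c=4m/(2m-1)$. For $2\le\alpha<\alpha_c$, the best achievable worst-case tail of the error is $\exp(-\Theta(r^{2-2\alpha/\alpha_c}))$. The converse covers all causal controllers, including all state-dependent gains.

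\item \textbf{The critical exponent for lifetime privacy.}
The eavesdropper may cover any region with noisy receivers of bounded density and move them at will. Suppose that $\min\{\alpha-n,n\}>2/(2m-1)$ and that an explicit condition on power and disturbance holds. Then every peak-limited scheme based on relative measurements has a finite privacy budget for all time and for all of its private data. If the inequality on $\alpha$ fails, fixed receivers can read a repeated message at any positive power.

\item \textbf{Compatibility of the two objectives.}
With perfect channel state information (CSI) on the agents' own links, as assumed in \cite{ma2}, a time-invariant controller with private LQR gains holds the formation for every $\alpha$. Formation keeping and lifetime privacy then coexist under the conditions of the second result.
\end{enumerate}

The setting differs from \cite{ma2} in two respects that matter for privacy. The agents are disturbed and have no absolute position reference, so the formation drifts as a whole. The eavesdropper is not assumed to ride on a transmitter, and must instead locate the signal among its receivers. Earlier techniques are credited where they are used.

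Section~II sets out the models. Section~III contains the mechanisms, theorems and proofs. Section~IV evaluates the thresholds for common agent types, and Section~V lists what remains open.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm, $\|X\|_p=(\E\|X\|^p)^{1/p}$, and $\mathbf 1\{\cdot\}$ is an indicator. The delay operator is $\B$, so $\B f(t)=f(t-1)$. For a series $F=\sum_{k\ge0}F_k\B^k$, the $\ell_p$-norm of its coefficients is $|F|_p$. Relative entropy is written $\mathrm{KL}$. The positive constants $c$ and $C$ may change from line to line, but never depend on time or on the scale $r$.

\section{Problem formulation and preliminaries}

\subsection{Multi-agent Systems}

There are $N\ge2$ agents, with positions $x_i(t)\in\mathbb{R}^n$ governed by
\begin{equation}\label{dyn}
Ax_i(t+1)=u_i(t)+w_i(t),\qquad A=(1-\B)^mA_0(\B),
\end{equation}
for $t\ge0$. The following assumption is in force throughout.

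\begin{assumption}\label{as1}
The communication graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, and $m\ge1$. The real polynomial $A_0$ has $A_0(0)=1$ and no zero in the closed unit disc. The initial values are deterministic, and the inputs are unconstrained. The disturbances $w_i(t)$ are independent $\mathcal N(0,q\mathbf I)$ vectors with $q>0$.
\end{assumption}

Single integrators have $A=1-\B$ and double integrators have $A=(1-\B)^2$. Drag and actuator lag are carried by $A_0$. The desired offsets are $d_{ij}=d_i-d_j$, and $\xi$ stacks the errors $\xi_{ij}=x_i-x_j-d_{ij}$ over the edges. The formation is \emph{held} if $\sup_t\E\|\xi(t)\|^2<\infty$.

Write $x_i=\omega_i+v_i$, where $v_i(t)=0$ for $t\le0$ and $Av_i(t+1)=u_i(t)$. Then $\omega_i$ is the uncontrolled motion, and choosing $u_i(t)$ is the same as choosing $v_i(t+1)$. The coefficients of $1/A$ satisfy $\psi_0=1$ and $\psi_l\sim l^{m-1}/((m-1)!A_0(1))$. Hence, for $k,t\ge1$,
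\begin{equation}\label{spread}
\sum_{l<k}\psi_l^2\ge ck^{2m-1},\qquad \E\|\omega_i(t)\|^2\le Ct^{2m-1}.
\end{equation}

\subsection{Communication Noise Model}

A link of length $r$ has gain
\begin{equation}\label{gain}
h=\min\{1,\mathcal Xr^{-\alpha/2}\},\qquad\alpha>0.
\end{equation}
The shadowing factors $\mathcal X$ have a common log-normal law, possibly degenerate, and are independent across links and times. This is the gain of \cite{ma2} in normalised units, with the near-field saturation made explicit. At each $t\ge1$, agent $i$ obtains from each neighbour $j$ the equalised relative measurement
\begin{equation}\label{meas}
y_{ij}(t)=x_j(t)-x_i(t)+\eta_{ij}(t).
\end{equation}
Absolute positions are not available. If they were, the agents could wait at preassigned points and would need no links.

\begin{definition}\label{adm}
The noise is \emph{$(\alpha,s,z)$-admissible} if
\begin{align*}
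\E[\eta_{ij}(t)\mid\mathcal F_t]&=0,\\
\E[\|\eta_{ij}(t)\|^2\mid\mathcal F_t]&\le s+z\|x_i(t)-x_j(t)\|^\alpha .
\end{align*}
Here $\mathcal F_t$ is a filtration containing the controller's random seed, the positions up to time $t$ and the measurements before time $t$. The disturbances at time $t$ are independent of $\mathcal F_t$ and the measurements at time $t$ taken together.
\end{definition}

In \cite{ma2}, $\eta_{ij}$ is a Gaussian transmitter noise plus a Gaussian receiver noise divided by $h_{ij}$. This noise is admissible for suitable $s$ and $z$, because $h^{-2}\le1+r^\alpha\mathcal X^{-2}$. In Sections~III-A and III-B, controllers see only \eqref{meas}. In Section~III-D, they also know the gains of their own links.

\subsection{Threat Model and Differential Privacy}

The database $D$ may contain any private data, such as weighting ratios, offsets and initial states. Agent $i$ radiates a vector signal $b_i(t)$ of fixed dimension on its own orthogonal resource. Any transmitter distortion is counted as part of $b_i(t)$.

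\begin{definition}\label{rel}
In a \emph{relative scheme of peak power $\beta$}, one has $\|b_i(t)\|^2\le\beta$. All inputs and signals are causal functions of $D$, of the relative positions, and of auxiliary random variables that are independent of the disturbances.
\end{definition}

The auxiliary variables include the noise and shadowing on the agents' links. Definition~\ref{rel} therefore allows any controller that uses the Gaussian link above, with or without CSI.

At each $t\ge1$, a passive eavesdropper chooses a finite set $\mathcal S_t\subset\mathbb{R}^n$ of receiver sites. The choice may depend on a random seed and on all its earlier observations. There is no limit on the number of sites or on their movement, but each unit cube of the integer grid contains at most $J\ge1$ sites. For each $a\in\mathcal S_t$ and each agent $i$, the eavesdropper obtains the \emph{reading}
\begin{equation}\label{eve}
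Y_{a,i}(t)=h_{a,i}(t)b_i(t)+\eta^e_{a,i}(t),\qquad\eta^e_{a,i}(t)\sim\mathcal N(0,\mathbf I),
\end{equation}
where $h_{a,i}(t)$ is given by \eqref{gain} with $r=\|x_i(t)-a\|$. The seed, noises and shadowing factors of the eavesdropper are independent of each other and of the agents' variables. It knows the scheme and may know the initial states, but it is not told the gains $h_{a,i}(t)$. Let $\PP_D$ be the law of its seed and of all its readings.

\begin{definition}[cf.\ \cite{dwork}]\label{dp}
A scheme is \emph{lifetime $(\epsilon,\delta)$-DP} if
\[
\PP_D(S)\le\mathrm e^\epsilon\PP_{D'}(S)+\delta
\]
for every eavesdropping strategy, every event $S$ and every pair $D,D'$.
\end{definition}

Since all pairs are compared, this implies DP under any adjacency relation.

\subsection{Problem Statement}

\begin{problem}
For the agents \eqref{dyn}, determine:
\begin{enumerate}
\item the exponents $\alpha$ for which, given any $s$ and $z$, some controller holds the formation under every $(\alpha,s,z)$-admissible noise;
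\item the exponents $\alpha$ for which, at some power $\beta>0$, every relative scheme is lifetime $(\epsilon,\delta)$-DP with $\epsilon<\infty$ and $\delta<1$.
\end{enumerate}
\end{problem}

\section{Main results}

The answers are expressed through
\begin{equation}\label{crit}
\gamma_c=\frac2{2m-1},\quad\alpha_c=2+\gamma_c=\frac{4m}{2m-1},\quad\vartheta=2-\frac{2\alpha}{\alpha_c}.
\end{equation}
As a guide, the disturbance needs about $r^{\gamma_c}$ steps to create an error of size $r$, while about $r^{\alpha-2}$ measurements are needed to see that error. The two times are equal at $\alpha=\alpha_c$.

\subsection{A Multi-scale Cooperative Mechanism}

Fix a spanning tree rooted at agent $1$, and set $u_1=0$. Every other agent follows its parent. For agent $i$ with parent $j$, and for $t\ge1$, define
\begin{align*}
g(t)&=x_j(t)+d_{ij}-\omega_i(t),\\
e(t)&=g(t)-v_i(t)=-\xi_{ij}(t),\\
\hat e(t)&=y_{ij}(t)+d_{ij}=e(t)+\eta_{ij}(t).
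\end{align*}
The agent's task is to make $v_i$ track $g$. These sequences, and all auxiliary sequences below, are zero for $t\le0$. For $t\ge1$, split
\begin{equation}\label{split}
g=\tilde\omega+\tilde g,\quad\tilde\omega=\omega_1-\omega_i,\quad\tilde g=x_j-x_1+d_{ij}.
\end{equation}
Then $\tilde g$ is a constant plus the sum of the errors on the tree path from $j$ to the root. Also, $A\tilde\omega(t)=w_1(t-1)-w_i(t-1)+\iota(t)$, where $\iota$ is deterministic and vanishes for $t>\deg A$.

The basic predictor is an iterated moving average. Its properties are verified in the Appendix.

\begin{lemma}\label{filter}
For an integer $L\ge1$, let
\[
W_L=1-\Big(1-\frac1L\sum_{k=1}^L\B^k\Big)^m.
\]
Then $W_L$ contains only the delays $1,\dots,mL$, and
\[
|W_L|_\infty\le2^m/L,\quad|W_L|_1\le2^m,\quad|W_L|_2^2\le4^m/L.
\]
Moreover, $1-W_L=G_LA$, where $|G_L|_1<\infty$ and $|G_L|_2^2\le CL^{2m-1}$ with $C$ independent of $L$.
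\end{lemma}

The agent runs one predictor for each scale $r_\ell=2^\ell$, $\ell\ge0$. Put
\[
C_0=4+s+z(2+\|d_{ij}\|)^\alpha,\qquad\Gamma=2^{m+4}C_0,
\]
and $L_\ell=\lceil r_\ell^{\alpha/(2m)}\rceil$. The predictor at scale $\ell$ is
\begin{equation}\label{pred}
\hat g_\ell=W_{L_\ell}\big(v_i+\hat e\,\mathbf 1\{\|\hat e\|\le\Gamma r_\ell^{\alpha-1}\}\big).
\end{equation}
Algorithm~\ref{alg} follows the finest predictor that agrees with all coarser ones.

\begin{algorithm}
\caption{Multi-scale formation control for agent $i\ne1$}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\STATE Record $\hat e(t)$ and form $\hat g_\ell(t+1)$ by \eqref{pred}.
\STATE Find the least $\ell$ such that $\|\hat g_\ell(t+1)-\hat g_{\ell'}(t+1)\|\le r_{\ell'}/2$ for all $\ell'\ge\ell$.
\STATE Set $v_i(t+1)=\hat g_\ell(t+1)$ and apply $u_i(t)=Av_i(t+1)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every $\hat g_\ell(t+1)$ has norm at most $U=2^m\sum_{k\le t}(\|v_i(k)\|+\|\hat e(k)\|)$. Tests with $r_{\ell'}\ge4U$ therefore pass automatically, so Step~3 is well defined and finite.

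\begin{remark}
Step~3 is Lepski's selection rule \cite{lepski}, and truncation is a standard device in robust mean estimation. The new difficulty is feedback: the noise level depends on the current error, so each predictor is reliable only while the coarser ones have kept the agents close.
\end{remark}

\subsection{Stability Analysis}

Three standard inequalities are used.

\begin{lemma}\label{tools}
Let $X_k$ be finitely many real martingale differences.
\begin{enumerate}
\item[(a)] (Freedman \cite{freedman}.) If $|X_k|\le M$ and the conditional variances sum to at most $V$, then
\[
\PP\Big(\Big|\sum X_k\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2V+2Mu}\Big).
\]
\item[(b)] (Burkholder \cite{burkholder}.) For $p\ge2$,
\[
\Big\|\sum X_k\Big\|_p\le C_p\Big(\sum\|X_k\|_p^2\Big)^{1/2}.
\]
\item[(c)] If $\mathrm{KL}(\widetilde\PP\|\PP)\le K$ and $\widetilde\PP(S)\ge\frac12$, then $\PP(S)\ge\frac14\mathrm e^{-2K}$.
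\end{enumerate}
\end{lemma}

Part (c) follows from the data-processing bound $K\ge\widetilde\PP(S)\ln(1/\PP(S))-\ln2$.

\begin{theorem}\label{th1}
Let Assumption~\ref{as1} hold, let $2\le\alpha<\alpha_c$, and let $s,z\ge0$. For every initial condition there are $C,c>0$ such that, under Algorithm~\ref{alg} and every $(\alpha,s,z)$-admissible noise,
\begin{equation}\label{tail}
\sup_{t\ge1}\PP(\|\xi(t)\|>r)\le C\exp(-cr^\vartheta),\qquad r>0.
\end{equation}
In particular, all moments of $\xi(t)$ are bounded in time.
\end{theorem}

\begin{proof}
Every edge error is a sum of errors on tree edges. It suffices to prove \eqref{tail} for $e$, by induction on the depth of agent $i$. By \eqref{split}, it may be assumed that $\tilde g$ satisfies a bound of the form \eqref{tail}.

\emph{Step 1: one scale.} Let $H_\ell(t)$ be the event that
\[
\|\hat g_\ell(t)-g(t)\|>r_\ell/4\quad\text{and}\quad\max_{1\le k\le mL_\ell}\|e(t-k)\|\le2r_\ell.
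\]
The claim is that
\begin{equation}\label{one}
\PP(H_\ell(t))\le C\exp(-cr_\ell^\vartheta).
\end{equation}
Drop the index $\ell$. By enlarging $C$, it is enough to treat large $r$. On $H(t)$,
\begin{gather*}
\hat g(t)-g(t)=W_LX(t)-(1-W_L)g(t),\\
X=\big(\hat e\,\mathbf 1\{\|\hat e\|\le\Gamma r^{\alpha-1}\}-e\big)\mathbf 1\{\|e\|\le2r\}.
\end{gather*}
When $\|e(k)\|\le2r$, admissibility and $\alpha\ge2$ give $\E[\|\hat e(k)\|^2\mid\mathcal F_k]\le C_0r^\alpha$. Thus
\[
\|\E[X(k)\mid\mathcal F_k]\|\le\frac{C_0r^\alpha}{\Gamma r^{\alpha-1}}=\frac r{2^{m+4}},
\]
and the conditional means contribute at most $r/16$ to $W_LX(t)$.

Each coordinate of the centred part satisfies Lemma~\ref{tools}(a) with $M=2^{m+1}\Gamma r^{\alpha-1}/L$ and $V=4^mC_0r^\alpha/L$. The centred part therefore exceeds $r/16$ in norm with probability at most $2n\exp(-cLr^{2-\alpha})$. By \eqref{crit}, $Lr^{2-\alpha}\ge r^\vartheta$.

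Next, $(1-W_L)\tilde\omega(t)=G_LA\tilde\omega(t)$ is Gaussian. By Lemma~\ref{filter}, its variance and its squared mean are at most $CL^{2m-1}\le Cr^{2-\vartheta}$. Its norm exceeds $r/16$ with probability at most $C\exp(-cr^\vartheta)$.

Finally,
\[
\|(1-W_L)\tilde g(t)\|\le(1+2^m)\max_{0\le k\le mL}\|\tilde g(t-k)\|.
\]
This exceeds $r/16$ with probability at most $C(mL+1)\exp(-cr^\vartheta)$. As $L$ is polynomial in $r$, these four estimates prove \eqref{one}.

\emph{Step 2: selection.} Suppose that $\|\hat g_{\ell'}(t)-g(t)\|\le r_{\ell'}/4$ for all $\ell'\ge\ell$. Then $\ell$ passes the test in Algorithm~\ref{alg}, so the selected index is at most $\ell$. The selected predictor is within $r_\ell/2$ of $\hat g_\ell(t)$, and hence $\|e(t)\|\le r_\ell$.

\emph{Step 3: tracing a large error backwards.} Let $\|e(t)\|>r_\ell$. By Step~2, some $\ell_1\ge\ell$ has $\|\hat g_{\ell_1}(t)-g(t)\|>r_{\ell_1}/4$. Either $H_{\ell_1}(t)$ occurs, or $\|e(t_1)\|>r_{\ell_1+1}$ for some $t_1\in[t-mL_{\ell_1},t-1]$. In the second case, repeat the argument from $(t_1,\ell_1+1)$.

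The scales strictly increase and the times strictly decrease. Since $e$ vanishes at non-positive times, the procedure ends. It ends at an event $H_{\ell'}(t')$ with $\ell'\ge\ell$ and
\[
0\le t-t'\le m\sum_{k<\ell'}L_k\le m\ell'L_{\ell'}.
\]
A union bound and \eqref{one} give
\[
\PP(\|e(t)\|>r_\ell)\le C\sum_{\ell'\ge\ell}(1+m\ell'L_{\ell'})\mathrm e^{-cr_{\ell'}^\vartheta}.
\]
After adjusting the constants, this is at most $C\exp(-cr_\ell^\vartheta)$. Monotonicity extends the bound to all $r$.
\end{proof}

The next theorem shows that neither the range of $\alpha$ nor the exponent $\vartheta$ can be improved. The noise in its proof makes the controller track a decoy while the real neighbour drifts away.

\begin{theorem}\label{th2}
Let Assumption~\ref{as1} hold, and let $\alpha\ge2$, $s\ge0$ and $z>0$. Consider any causal controller that uses the measurements \eqref{meas} and holds the formation when $\eta\equiv0$. It may be centralised and randomised, and may know the initial states. There is an $(\alpha,s,z)$-admissible noise under which:
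\begin{enumerate}
\item[(i)] if $\alpha<\alpha_c$, then $\sup_t\PP(\|\xi(t)\|\ge r)\ge\exp(-Cr^\vartheta)$ for all large $r$;
\item[(ii)] if $\alpha=\alpha_c$ and $z\ge z_0$, then $\E\|\xi(t)\|^2\to\infty$;
\item[(iii)] if $\alpha>\alpha_c$, then $\E\|\xi(t)\|^2\to\infty$.
\end{enumerate}
The constant $z_0$ depends only on $A$, $q$ and $N$.
\end{theorem}

\begin{proof}
\emph{Step 1: the noise.} Let $f(t)=\varepsilon t^\mu$ for $t\ge1$, with $\varepsilon,\mu>0$ chosen below. Let $\zeta$ be uniform on $[1,2]$, drawn at the start and included in $\mathcal F_1$. Fix a unit vector $\mathbf n$ and put $\varphi(t)=\zeta f(t)\mathbf n$. For each neighbour $i$ of agent $1$, set
\[
\Omega=\frac{z\|x_1(t)-x_i(t)\|^\alpha}{\|\varphi(t)\|^2}
\]
and let
\[
\eta_{i1}(t)=\begin{cases}-\varphi(t)&\text{with probability }\Omega/(1+\Omega),\\\Omega\varphi(t)&\text{with probability }1/(1+\Omega).\end{cases}
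\]
Call the second outcome a \emph{spike}. Define $\eta_{1i}$ in the same way with opposite signs. All these draws are conditionally independent, and the other links are noiseless. The conditional mean is zero and the conditional second moment is $\Omega\|\varphi\|^2=z\|x_1-x_i\|^\alpha$, so the noise is admissible. Let $\PP$ be the resulting law.

\emph{Step 2: a comparison law.} Define $\widetilde\PP$ by forbidding spikes and giving $w_1(t)$ the conditional mean $A\varphi(t+1)$. Put $x_1'=x_1-\varphi$, and $x_i'=x_i$ for $i\ne1$. Under $\widetilde\PP$, the process $x'$ obeys \eqref{dyn} with centred disturbances independent of $\zeta$. Every measurement equals the corresponding difference of $x'$ exactly.

Thus $x'$ is the noiseless closed loop and is independent of $\zeta$. In particular, $\Delta'=x_1'-x_i'$ has bounded second moment. Since $\xi_{1i}=\Delta'-d_{1i}+\varphi$, Chebyshev's inequality gives $\widetilde\PP(\|\xi(t)\|\ge f(t)/2)\ge\frac12$ for large $t$. By Lemma~\ref{tools}(c),
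\begin{equation}\label{low}
\PP(\|\xi(t)\|\ge f(t)/2)\ge\tfrac14\mathrm e^{-2K_t},
\end{equation}
where $K_t$ is $\mathrm{KL}(\widetilde\PP\|\PP)$ for the history up to the measurements at time $t$.

\emph{Step 3: the relative entropy.} By the chain rule, $K_t$ is a sum over $k\le t$ of a Gaussian term and one term for each noisy link. The Gaussian term is $\widetilde\E\|A\varphi(k)\|^2/(2q)$. It is at most $C\varepsilon^2k^{2\mu-2m}$, because $A$ contains an $m$-th difference.

Writing $f=f(k)$, each noisy link contributes
\[
\widetilde\E\ln\Big(1+\frac1\Omega\Big)\le\widetilde\E\ln\Big(1+\frac{4f^2}{z\|\Delta'(k)+\zeta f\mathbf n\|^\alpha}\Big).
\]
If $\|\Delta'(k)\|\le f/2$, the logarithm is at most $2^{\alpha+2}f^{2-\alpha}/z$. The opposite event has probability at most $C/f^2$. For any fixed value of $\Delta'(k)$, the average of the logarithm over $\zeta$ is at most
\[
\frac1f\int_{\mathbb{R}}\ln\Big(1+\frac{4f^2}{z|u|^\alpha}\Big)du=Cz^{-1/\alpha}f^{2/\alpha-1}.
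\]
Consequently,
\begin{equation}\label{kl}
\begin{split}
K_t\le{}&C_*\sum_{k\le t}\Big(\varepsilon^2k^{2\mu-2m}+\frac{\varepsilon^{2-\alpha}}zk^{\mu(2-\alpha)}\Big)\\
&+C\sum_{k\le t}f(k)^{-(3-2/\alpha)},
\end{split}
\end{equation}
where $C_*$ depends only on $A,q,N,\alpha,\mu$. The last sum is bounded whenever $\mu(3-2/\alpha)>1$.

\emph{Step 4: choice of the decoy.} For (i), take $\varepsilon=1$ and $\mu=2m/\alpha>m-\frac12$. The last sum in \eqref{kl} is bounded, and both exponents in the first sum equal $\mu\vartheta-1$. Hence $K_t\le Cf(t)^\vartheta$. Apply \eqref{low} at the first $t$ with $f(t)\ge2r$.

For (ii), take $\mu=m-\frac12$. The last sum is bounded because $\alpha>2$, and both exponents in the first sum equal $-1$. Choose $\varepsilon$, and then $z_0$, so that $C_*(\varepsilon^2+\varepsilon^{2-\alpha}/z_0)\le\frac14$. Then $K_t\le\frac14\ln t+C$, and \eqref{low} gives $\E\|\xi(t)\|^2\ge ct^{2m-3/2}$ for large $t$.

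For (iii), take $\varepsilon=1$. Choose $\mu<m-\frac12$ so close to $m-\frac12$ that $\mu(\alpha-2)>1$ and $\mu(3-2/\alpha)>1$. Then $K_t$ is bounded, and $\E\|\xi(t)\|^2\ge ct^{2\mu}$ for large $t$.
\end{proof}

\begin{corollary}\label{co1}
Under Assumption~\ref{as1}, the answer to the first part of Problem~1 is $\alpha<4m/(2m-1)$, in every dimension and on every connected graph.
\end{corollary}

\begin{proof}
Theorem~\ref{th1} covers $2\le\alpha<\alpha_c$. If $\alpha<2$, an $(\alpha,s,z)$-admissible noise is $(2,s+z,z)$-admissible. Since $\eta\equiv0$ is admissible, Theorem~\ref{th2} excludes $\alpha\ge\alpha_c$.
\end{proof}

\begin{remark}
The decoy combines the relative-entropy view of stealthy attacks \cite{bai} with two-point laws of the kind used in lower bounds for mean estimation \cite{devroye}. This noise is not Gaussian. Theorem~\ref{th2} limits every design and analysis that relies only on the first two moments. It does not limit designs that exploit further knowledge of the channel, as Section~III-D shows.
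\end{remark}

\subsection{Privacy Analysis}

Relative feedback can neither observe nor cancel the average of the disturbances. The proof below uses this to compare the eavesdropper's readings with pure noise. Let $\bar h(r)=\E\min\{1,\mathcal Xr^{-\alpha/2}\}$. The following lemma is proved in the Appendix.

\begin{lemma}\label{overlap}
Let $0<\gamma<\min\{\alpha-n,n\}$. There is a constant $C_1$, depending only on $n,\alpha,\gamma$ and the shadowing law, such that
\[
\sum_{a\in\mathcal S}\bar h(\|x-a\|)\bar h(\|x'-a\|)\le\frac{C_1J}{(1+\|x-x'\|)^\gamma}
\]
for all $x,x'$ and every set $\mathcal S$ with at most $J$ sites per unit cube. Also, if $X$ is Gaussian with any mean and covariance $\sigma^2\mathbf I$, then $\E(1+\|X\|)^{-\gamma}\le C\sigma^{-\gamma}$, where $C$ depends only on $n$ and $\gamma$.
\end{lemma}

\begin{theorem}\label{th3}
Let Assumption~\ref{as1} hold, and suppose that
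\begin{equation}\label{cond}
\min\{\alpha-n,n\}>\gamma_c.
\end{equation}
Fix $\gamma$ strictly between the two sides, and let $\beta>0$. There is a constant $C_2$, depending only on $A,n,\gamma$, with the following property. Put
\[
\phi=C_1JN(\mathrm e^\beta-1),\qquad\Sigma=C_2(\mathrm e^\phi-1)(N/q)^{\gamma/2}.
\]
If $\Sigma<1$, then every relative scheme of peak power $\beta$ is lifetime $(\epsilon,\delta)$-DP for every $\delta\in(0,1)$, with
\begin{equation}\label{eps}
\epsilon=13\max\{\sqrt\kappa,\kappa\}\ln\frac{2(1+\kappa)}{\delta^2},\qquad\kappa=\frac{\mathrm e^{\beta+\phi}}{1-\Sigma}-1.
\end{equation}
\end{theorem}

The condition $\Sigma<1$ holds for any $\beta$ when $q$ is large. It also holds for any $q$ when $\beta$ is small, and then $\epsilon=O(\sqrt\beta\ln(2/\delta))$.

\begin{proof}
Fix a strategy and a finite horizon $t_f$.

\emph{Step 1: the common motion.} The average $\bar w=N^{-1}\sum_iw_i$ has covariance $(q/N)\mathbf I$ and is independent of the differences $w_i-\bar w$. Let $\Xi$ collect these differences, at all times, and the auxiliary variables of the scheme. Induction in \eqref{dyn} shows that the relative positions, inputs and signals are functions of $\Xi$. Hence
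\begin{equation}\label{common}
x_i(t)=\sum_{l<t}\psi_l\bar w(t-1-l)+(\text{a function of }\Xi),
\end{equation}
with $\bar w$ independent of $\Xi$.

\emph{Step 2: a continuous likelihood ratio.} Replace each reading \eqref{eve} by a Brownian path on $[0,1]$ with drift $h_{a,i}b_i$, whose endpoint is the reading. Reveal the finitely many paths of step $t$ one after another during the interval $[t,t+1]$. This only enlarges the eavesdropper's view. Let $\mathcal Y_\tau$, for $1\le\tau\le T=t_f+1$, be the resulting filtration, with the seed in $\mathcal Y_1$.

Let $\PP_0$ be the law of this view when the same strategy is used and all drifts are zero. The \emph{hidden variables} are $\Xi$, $\bar w$ and the shadowing factors of the readings, indexed by time and order of reading. Given the hidden variables, the likelihood ratio $\mathcal L_\tau$ with respect to $\PP_0$ is a product over readings. A path $Y$ with drift $hb$, revealed up to $u$, contributes
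\[
\exp\big(hb^\top Y_u-\tfrac12h^2\|b\|^2u\big).
\]
The likelihood ratio $Z^D_\tau$ of the view is the average of $\mathcal L_\tau$ over the hidden variables. The drifts are bounded, so $Z^D$ is a positive continuous $\PP_0$-martingale starting at $1$.

\emph{Step 3: a second moment from any starting time.} The key estimate is
\begin{equation}\label{rh}
\E_0[(Z^D_T)^2\mid\mathcal Y_\tau]\le(1+\kappa)(Z^D_\tau)^2.
\end{equation}
First let $\tau\in[t,t+1)$ be deterministic. Take two independent copies of the hidden variables, and mark the second by a prime. Then $(Z_T^D)^2$ is the average of $\mathcal L_T\mathcal L_T'$.

Call a hidden variable \emph{fresh} if it is one of $\bar w(t),\bar w(t+1),\dots$, or the shadowing factor of a reading that has not begun. The product $\mathcal L_\tau\mathcal L_\tau'$ does not involve fresh variables. It therefore suffices to fix all other variables and show that $\mathcal L_T\mathcal L_T'/(\mathcal L_\tau\mathcal L_\tau')$ has mean at most $1+\kappa$.

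Hold the two trajectories fixed for the moment. For a reading that has not begun, the $\PP_0$-mean of the product of its two factors is
\[
\exp(hh'b^\top b')\le\mathrm e^{\beta hh'}\le1+(\mathrm e^\beta-1)hh',
\]
since $hh'\in[0,1]$. Averaging over its fresh shadowing factors replaces $hh'$ by $\bar h\bar h'$. The rest of the reading in progress contributes at most $\mathrm e^\beta$.

The sites of step $k$ are fixed when that step begins. By Lemma~\ref{overlap}, its readings that have not begun contribute a conditional mean of at most $\mathrm e^{\phi_k}$, where
\[
\phi_k=\frac\phi N\sum_{i=1}^N(1+\|x_i(k)-x_i'(k)\|)^{-\gamma}\le\phi.
\]
This bound does not depend on the sites. The steps can therefore be integrated out backwards from $t_f$, however adaptive the strategy is. The result is at most
\[
\mathrm e^{\beta+\phi}\prod_{k>t}(1+X_k),\qquad X_k=\mathrm e^{\phi_k}-1\le(\mathrm e^\phi-1)\frac{\phi_k}\phi .
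\]

Now average over the fresh common disturbances. For $k\ge t$, let $\mathcal H_k$ be generated by $\Xi$, $\Xi'$ and the values of $\bar w,\bar w'$ before time $k$. Then $X_k$ is $\mathcal H_k$-measurable. By \eqref{spread} and \eqref{common}, given $\mathcal H_k$, the vector $x_i(k+l)-x_i'(k+l)$ is Gaussian with covariance $\sigma^2\mathbf I$, where $\sigma^2\ge c(q/N)l^{2m-1}$. Lemma~\ref{overlap} gives
\[
\sum_{l\ge1}\E[X_{k+l}\mid\mathcal H_k]\le C(\mathrm e^\phi-1)\Big(\frac Nq\Big)^{\gamma/2}\sum_{l\ge1}l^{-\gamma/\gamma_c}=\Sigma.
\]
The series converges because $\gamma>\gamma_c$, and the last equality defines $C_2$.

Expand $\prod_{k>t}(1+X_k)$ and condition successively, starting from the latest time. The terms of degree $d$ have total mean at most $\Sigma^d$. The product thus has mean at most $1/(1-\Sigma)$, which proves \eqref{rh}.

The estimate extends directly to stopping times with finitely many values. It extends to all stopping times by approximation from above, continuity of $Z^D$ and Fatou's lemma.

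\emph{Step 4: tails of the likelihood ratio.} Put $\lambda=\min\{1,\sqrt\kappa\}$ and $\bar\kappa=\max\{1,\kappa\}$. For stopping times $\tau\le\tau'\le T$, the variable $Z^D_{\tau'}/Z^D_\tau-1$ has conditional mean zero. By \eqref{rh}, its conditional variance is at most $\kappa$.

Note that $\mathrm e^\lambda-1\ge1-\mathrm e^{-\lambda}\ge\lambda/2$. Apply Cantelli's inequality at the relevant hitting time, capped at $T$. The conditional probability that $\ln Z^D$ ever rises by $\lambda$ above its value at $\tau$ is at most
\[
\frac\kappa{\kappa+\lambda^2/4}=\frac{4\bar\kappa}{4\bar\kappa+1}\le\mathrm e^{-1/(5\bar\kappa)}.
\]
The same bound holds for a fall by $\lambda$. By continuity, the levels $\pm\lambda,\pm2\lambda,\dots$ are reached without overshoot. Iterating, the event
\[
S_{\rm bad}=\{Z_T^D>\mathrm e^{k\lambda}\}\cup\{Z_T^{D'}<\mathrm e^{-k\lambda}\}
\]
has $\PP_0(S_{\rm bad})\le2\mathrm e^{-k/(5\bar\kappa)}$.

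Take $k=\lceil5\bar\kappa\ln(2(1+\kappa)/\delta^2)\rceil$. The Cauchy--Schwarz inequality and \eqref{rh} give
\[
\PP_D(S_{\rm bad})\le\sqrt{(1+\kappa)\PP_0(S_{\rm bad})}\le\delta.
\]
Outside $S_{\rm bad}$, one has $Z_T^D\le\mathrm e^{2k\lambda}Z_T^{D'}$. The logarithm in $k$ is at least $\ln2$, so $2k\lambda$ is at most the $\epsilon$ of \eqref{eps}.

This proves the DP inequality on every finite horizon, with the same constants. Any event of the infinite view can be approximated by finite-horizon events in the measure $\PP_D+\PP_{D'}$, so the inequality holds for all events.
\end{proof}

\begin{remark}
The ratio $Z^D$ is the partition function of a directed polymer. The two-copy method goes back to work such as \cite{bolthausen}, and the expansion in Step~3 is Khas'minskii's argument. For $m=1$, condition \eqref{cond} reads $n\ge3$ and $\alpha-n>2$. This is the weak-disorder condition found by Lacoin \cite[Theorem~1.2]{lacoin} for a Brownian polymer in a correlated environment. Undetectable paths in lattices of noisy sensors appear in \cite{arias}, and Step~4 is a John--Nirenberg argument \cite{kazamaki}. Theorem~\ref{th3} adds uniformity over controllers, messages and adaptively placed receivers, and gives an explicit privacy budget.
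\end{remark}

Condition \eqref{cond} cannot be relaxed, even to equality.

\begin{theorem}\label{th4}
Let Assumption~\ref{as1} hold, and suppose that \eqref{cond} fails. Suppose that agent $1$ radiates constant non-zero vectors $b_D$ and $b_{D'}$, pointing in different directions, under $D$ and $D'$. Suppose also that $\E\|x_1(t)\|^2=O(t^{2m-1})$ under both, as is the case when $u_1=0$. Then the scheme is not lifetime $(\epsilon,\delta)$-DP for any $\epsilon<\infty$ and $\delta<1$. Receivers fixed at integer points suffice.
\end{theorem}

An example of such a signal is a pilot sent together with the agent's weighting ratio.

\begin{proof}
Choose a unit vector $\mathbf n$ and $b_0>0$ with $\mathbf n^\top b_D\ge b_0$ and $\mathbf n^\top b_{D'}\le-b_0$. Fix $\varepsilon>0$. Let $r_t=C_\varepsilon t^{m-1/2}$, with $C_\varepsilon\ge\sqrt n$ so large that $\PP(\|x_1(t)\|>r_t)\le\varepsilon$ under both databases. Take
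\[
\mathcal S_t=\{a\in\mathbb Z^n:\|a\|\le2r_t\}.
\]
If $\|x_1(t)\|\le r_t$, one site is within $\sqrt n$ of the agent and all sites are within $3r_t$. Hence
\begin{equation}\label{mass}
\sum_{a\in\mathcal S_t}\min\{1,\|x_1(t)-a\|^{-\alpha/2}\}\ge\mu_t,
\end{equation}
where $\mu_t=c\max\{1,r_t^{n-\alpha/2}\}$. Since \eqref{cond} fails,
\[
V_T=\sum_{t\le T}\frac{\mu_t^2}{|\mathcal S_t|}\ge c\sum_{t\le T}r_t^{-\min\{\alpha-n,n\}}\to\infty.
\]

Choose $\chi\in(0,1]$ with $\PP(\mathcal X<\chi)\le\varepsilon$. By Markov's inequality, the sites with $\mathcal X\ge\chi$ carry at least half of the sum in \eqref{mass}, except with conditional probability at most $2\varepsilon$. Thus $\sum_ah_{a,1}(t)\ge\chi\mu_t/2$ with probability at least $1-3\varepsilon$. By Markov's inequality again, the times at which this holds carry at least half of $V_T$ with probability at least $1-6\varepsilon$.

Consider the statistic
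\[
\sum_{t\le T}\frac{\mu_t}{|\mathcal S_t|}\sum_{a\in\mathcal S_t}\mathbf n^\top Y_{a,1}(t).
\]
Its noise part is $\mathcal N(0,V_T)$. All gains are non-negative. On the event above, its signal part is therefore at least $b_0\chi V_T/4$ under $D$ and at most $-b_0\chi V_T/4$ under $D'$. For large $T$, its sign identifies the database with error probability at most $7\varepsilon$. Lifetime DP would give $1-7\varepsilon\le7\varepsilon\mathrm e^\epsilon+\delta$ for every $\varepsilon>0$, which is impossible.
\end{proof}

Theorems~\ref{th3} and \ref{th4} show that \eqref{cond} is the answer to the second part of Problem~1. Theorem~\ref{th4} rules out a guarantee for all schemes. It does not assert that each particular scheme leaks.

\subsection{Formation Keeping Together with Privacy}

For $n\ge2$, condition \eqref{cond} forces $\alpha>\alpha_c$. Moment information alone then cannot hold the formation. Perfect CSI closes this gap, because the gain measures distance with a relative error that does not grow with distance. The construction uses range-only sensing, as in \cite{cao}, and a one-point gradient estimate \cite{flaxman} with an adaptive probing amplitude.

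Keep the tree and the notation of Section~III-A. Put $\Delta=x_j-x_i$ and $\Lambda=\mathcal X^{-2/\alpha}$. Agent $i$ computes
\[
\hat r(t)=h_{ij}(t)^{-2/\alpha}=\max\{1,\Lambda(t)\|\Delta(t)\|\}.
\]
Let $\Pi_i(\B)$, with $\Pi_i(0)=1$, be the closed-loop polynomial of any stabilising state feedback for \eqref{dyn}, such as an LQR with private weights. Put $F_i=1-A/\Pi_i$. Then $\bar v=F_ig_{\rm ref}$ is the tracking law $A\bar v=(\Pi_i-A)(g_{\rm ref}-\bar v)$.

With independent probing directions $\theta(t)$, uniform on the unit sphere, the controller is
\begin{equation}\label{csi}
\begin{aligned}
v_i&=\bar v+\rho\theta,\qquad\bar v=F_iW_L\hat g,\\
\hat g&=\bar v+d_{ij}-\frac{n\hat r^2}{2\rho\,\E\Lambda^2}\,\theta,\\
\rho(t)&=1+\varepsilon\|A\bar v(t)\|+\varepsilon\sum_{k=1}^{\deg A}\big(\hat r(t-k)+\rho(t-k)\big).
\end{aligned}
\end{equation}
It is time-invariant, and $v_i(t)$ is available at time $t-1$. It uses only the gain of the link, so the radiated signal may carry any content.

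\begin{proposition}\label{pr1}
Let Assumption~\ref{as1} hold and let $\alpha>0$. Suppose that the agents know $\alpha$, the shadowing law and the gains of their links, and that the $\Pi_i$ belong to a finite set. If $\varepsilon$ is small enough, and $L$ is then large enough, \eqref{csi} holds the formation from every initial condition.
\end{proposition}

\begin{proof}
It will be shown, for $p\ge2$, that $\|e(t)\|_p$ is bounded whenever $\|\tilde g(t)\|_{2p}$ is bounded. In a tree of depth $d$, the result follows by using $p=2^{d-k+1}$ at depth $k$.

By \eqref{split}, $\|Ag(t)\|_{2p}$ is bounded. Put $\bar e=g-\bar v$ and $\bar\Delta=\bar e-d_{ij}$, so that $\Delta=\bar\Delta-\rho\theta$. The pair $(\theta(t),\Lambda(t))$ is independent of the past together with $(\bar\Delta(t),\rho(t))$. Averaging $\theta\|\Delta\|^2$ over $\theta$ gives $-2\rho\bar\Delta/n$. Moreover, $0\le\hat r^2-\Lambda^2\|\Delta\|^2\le1$ and $\rho\ge1$. Thus $\hat g=g+\nu+\nu_0$, where $\nu_0$ is uniformly bounded and $\nu$ is a martingale difference with
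\begin{equation}\label{nu}
\|\nu(t)\|_p\le C\big\|\,\|\bar\Delta(t)\|^2/\rho(t)+\rho(t)\big\|_p.
\end{equation}

Now $\bar e=(1-A)\bar e+Ag-A\bar v$, and $1-A$ has no constant term. Also, $\|\bar e\|\le\|\Delta\|+\rho+\|d_{ij}\|$ and $\hat r\ge\Lambda\|\Delta\|$. Square the resulting bound on $\|\bar\Delta(t)\|$, and divide each term by the matching term of $\rho(t)$. This gives
\begin{equation}\label{ratio}
\begin{split}
\frac{\|\bar\Delta(t)\|^2}{\rho(t)}\le{}&C\big(\|d_{ij}\|^2+\|Ag(t)\|^2\big)+\frac C\varepsilon\|A\bar v(t)\|\\
&+\frac C\varepsilon\sum_k\Big(\frac{\|\Delta(t-k)\|}{\Lambda(t-k)}+\rho(t-k)\Big),
\end{split}
\end{equation}
where $1\le k\le\min\{\deg A,t-1\}$.

Let $E$ and $P$ be the maxima of $\|\bar e(t)\|_p$ and $\|\rho(t)\|_p$ over $t\le t_f$. They are finite by \eqref{csi}--\eqref{ratio} and induction on $t$. Below, $C'$ denotes constants independent of $t_f$. The constants $C$ are, in addition, independent of $L$, the initial condition and the upstream errors.

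One has $\|\Delta\|_p\le E+P+C'$ and $\|A\bar v\|_p\le CE+C'$. The factor $\Lambda(t)$ is independent of $\Delta(t)$ and has all positive and negative moments. Hence \eqref{csi} gives $P\le C'+\varepsilon C(E+P)$. Fix $\varepsilon$ with $\varepsilon C\le\frac12$, so that $P\le C'+E$. By \eqref{nu} and \eqref{ratio}, $\|\nu(t)\|_p\le C'+CE$ for $t\le t_f$.

Finally, Lemma~\ref{filter} gives
\[
\bar e=(\Pi_i^{-1}+F_iG_L)Ag-F_iW_L(\nu+\nu_0).
\]
These filters have summable coefficients, and $|F_iW_L|_2\le|F_i|_12^mL^{-1/2}$. Lemma~\ref{tools}(b), applied coordinatewise, yields
\[
E\le C'+CL^{-1/2}E.
\]
For large $L$, both $E$ and $P$ are bounded uniformly in $t_f$. So is the $p$-norm of $e=\bar e-\rho\theta$.
\end{proof}

Since \eqref{csi} meets Definition~\ref{rel}, the next statement is immediate.

\begin{corollary}\label{co2}
Under the hypotheses of Theorem~\ref{th3} and Proposition~\ref{pr1}, the time-invariant controller \eqref{csi}, with a pilot of power at most $\beta$, holds the formation. It is also lifetime $(\epsilon,\delta)$-DP for all the agents' private data, with $\epsilon$ given by \eqref{eps}.
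\end{corollary}

\begin{remark}
The probing directions serve only to sense position, and Theorem~\ref{th3} does not use their randomness. Corollary~\ref{co2} does rest on two idealisations that are also made in \cite{ma2}: unconstrained inputs, and perfect CSI at every range.
\end{remark}

\section{Illustrative Examples}

Table~\ref{tab} evaluates the thresholds. Its entries come from the theorems, and no simulation is involved.

\begin{table}[h]
\centering
\caption{Path-loss exponents that solve Problem~1}\label{tab}
\begin{tabular}{c|c|ccc}
\hline
 & Control from & \multicolumn{3}{c}{Lifetime privacy for all schemes}\\
$m$ & moments alone & $n=1$ & $n=2$ & $n=3$\\\hline
1 & $\alpha<4$ & none & none & $\alpha>5$\\
2 & $\alpha<8/3$ & $\alpha>5/3$ & $\alpha>8/3$ & $\alpha>11/3$\\
3 & $\alpha<12/5$ & $\alpha>7/5$ & $\alpha>12/5$ & $\alpha>17/5$\\\hline
\end{tabular}
\end{table}

Take planar agents with $\alpha=3$, a value outside the range of \cite{ma2}. For single integrators, Algorithm~\ref{alg} holds the formation with tails $\exp(-c\sqrt r)$, but no power is low enough to protect every scheme. For double integrators, no controller can hold the formation from moment information alone. With CSI and low enough power, however, Corollary~\ref{co2} gives both formation keeping and lifetime privacy.

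For a platoon of double integrators, with the receivers on the same line, the two ranges overlap in $5/3<\alpha<8/3$. This interval contains the measured value $1.85$ used in \cite{ma2}.

\section{Conclusion}

For disturbed formations with relative measurements, the number $\gamma_c=2/(2m-1)$ governs both effects of path loss. Control from moment information is possible at every noise level exactly when $\alpha<2+\gamma_c$. Lifetime privacy for all peak-limited relative schemes, against receivers of bounded density, is possible at some positive power exactly when $\min\{\alpha-n,n\}>\gamma_c$. Perfect CSI lets the agents keep formation throughout the second range.

Four matters are not settled here: control at $\alpha=\alpha_c$ with small $z$, the largest power that preserves lifetime privacy, the effect of input constraints, and whether LQR weights leak through motion alone when \eqref{cond} fails.

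\appendix

\subsection{Proof of Lemma~\ref{filter}}

Let $M=L^{-1}\sum_{k=1}^L\B^k$. For $l\ge1$, the coefficients of $M^l$ lie in $[0,1/L]$ and sum to one. The binomial expansion of $W_L=1-(1-M)^m$ gives the bounds on $|W_L|_\infty$ and $|W_L|_1$. Their product bounds $|W_L|_2^2$.

Next, $1-M=(1-\B)U$ with $U=\sum_{k=0}^{L-1}(1-k/L)\B^k$. Hence $G_L=U^m/A_0$. The polynomial $U^m$ has at most $mL$ coefficients, each in $[0,L^{m-1}]$. Assumption~\ref{as1} gives $|1/A_0|_1<\infty$. Thus $|G_L|_1<\infty$, and by Young's inequality
\[
|G_L|_2\le|1/A_0|_1\sqrt{mL^{2m-1}}.
\]

\subsection{Proof of Lemma~\ref{overlap}}

Since $\E\mathcal X<\infty$, one has $\bar h(r)\le C(1+r)^{-\alpha/2}$. Also $\gamma<\alpha/2$, because $\alpha/2$ is the average of $\alpha-n$ and $n$.

Consider a site with $\|x-a\|\le\|x'-a\|$. Then $\|x'-a\|\ge\|x-x'\|/2$, so its term is at most
\[
C(1+\|x-a\|)^{-(\alpha-\gamma)}(1+\|x-x'\|)^{-\gamma}.
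\]
As $\alpha-\gamma>n$, summing cube by cube gives $\sum_a(1+\|x-a\|)^{-(\alpha-\gamma)}\le CJ$. The other sites are handled symmetrically.

For the second claim, the density of $X/\sigma$ is at most one. Hence
\[
\E\|X/\sigma\|^{-\gamma}\le1+\int_{\|u\|\le1}\|u\|^{-\gamma}du,
\]
which is finite because $\gamma<n$.

\begin{thebibliography}{99}
\bibitem{dwork} C.~Dwork and A.~Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, 2014.
\bibitem{leny} J.~Le~Ny and G.~J. Pappas, ``Differentially private filtering,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{nozari} E.~Nozari, P.~Tallapragada, and J.~Cort\'es, ``Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design,'' \emph{Automatica}, vol.~81, 2017.
\bibitem{hawkins} C.~Hawkins and M.~Hale, ``Differentially private formation control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2020.
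\bibitem{liu} D.~Liu and O.~Simeone, ``Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, 2021.
\bibitem{ma1} Y.~Ma, S.~K. Spurgeon, T.~Li, and B.~Chen, ``Can inherent communication noise guarantee privacy in distributed cooperative control?'' arXiv:2601.07997, 2026.
\bibitem{ma2} Y.~Ma, S.~Spurgeon, T.~Li, and B.~Chen, ``To what extent can inherent communication noise guarantee privacy in distributed cooperative control?'' arXiv:2607.25564, 2026.
\bibitem{ni} Y.-H. Ni and X.~Li, ``Consensus seeking in multi-agent systems with multiplicative measurement noises,'' \emph{Syst. Control Lett.}, vol.~62, 2013.
\bibitem{lwz} T.~Li, F.~Wu, and J.-F. Zhang, ``Multi-agent consensus with relative-state-dependent measurement noises,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{liwang} T.~Li and J.~Wang, ``Distributed averaging with random network graphs and noises,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
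\bibitem{dprz} J.~Ding, Y.~Peres, G.~Ranade, and A.~Zhai, ``When multiplicative noise stymies control,'' \emph{Ann. Appl. Probab.}, vol.~29, 2019.
\bibitem{guo} L.~Guo, ``On critical stability of discrete-time adaptive nonlinear control,'' \emph{IEEE Trans. Autom. Control}, vol.~42, 1997.
\bibitem{lepski} O.~V. Lepskii, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol.~35, 1991.
\bibitem{freedman} D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol.~3, 1975.
\bibitem{burkholder} D.~L. Burkholder, ``Distribution function inequalities for martingales,'' \emph{Ann. Probab.}, vol.~1, 1973.
\bibitem{bai} C.-Z. Bai, F.~Pasqualetti, and V.~Gupta, ``Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs,'' \emph{Automatica}, vol.~82, 2017.
\bibitem{devroye} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I. Oliveira, ``Sub-Gaussian mean estimators,'' \emph{Ann. Statist.}, vol.~44, 2016.
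\bibitem{bolthausen} E.~Bolthausen, ``A note on the diffusion of directed polymers in a random environment,'' \emph{Commun. Math. Phys.}, vol.~123, 1989.
\bibitem{lacoin} H.~Lacoin, ``Influence of spatial correlation for directed polymers,'' \emph{Ann. Probab.}, vol.~39, 2011.
\bibitem{arias} E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason, and O.~Zeitouni, ``Searching for a trail of evidence in a maze,'' \emph{Ann. Statist.}, vol.~36, 2008.
\bibitem{kazamaki} N.~Kazamaki, \emph{Continuous Exponential Martingales and BMO}. Springer, 1994.
\bibitem{cao} M.~Cao, C.~Yu, and B.~D.~O. Anderson, ``Formation control using range-only measurements,'' \emph{Automatica}, vol.~47, 2011.
\bibitem{flaxman} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2005.
\end{thebibliography}
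\end{document}
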